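\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{array,booktabs,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{Rem}{Remark}

\newcommand{\M}{\mathcal{M}_{\lambda}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Sop}{\mathrm{S}}
\newcommand{\OF}{\mathrm{OF}}
\newcommand{\PW}{\mathrm{PW}_{\Omega}}
\newcommand{\nrm}[1]{\lVert #1\rVert_{\infty}}

\begin{document}

\title{Fixed-Order Recovery from Modulo Samples:\\ A Short Proof by One Power Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A modulo analog-to-digital converter (ADC) folds its input into $[-\lambda,\lambda)$, and the folds must then be removed digitally. Yan \textit{et al.} showed that, given an amplitude bound, an $N$-th order difference algorithm unfolds the samples of a real, finite-energy, $\Omega$-bandlimited signal $g$ whenever $(\Omega T)^N\nrm{g}+2^N\nrm{\eta}<\lambda$. Here $T$ is the sampling period and $\eta$ is the noise, and the output is exact up to $\eta$ and a constant multiple of $2\lambda$. Their proof imports Bernstein's inequality, the mean value theorem for divided differences, and an earlier analysis of the integration constants. This paper gives a short proof that cites none of these and never differentiates the signal. One power series with nonnegative coefficients bounds the differences of all orders, and one rounding rule verifies the algorithm. The proof yields the known sharper condition, with $2\sin(\Omega T/2)$ in place of $\Omega T$ for $\Omega T\le\pi$. With one more term in the condition, it also covers bounded sampling jitter at every order.
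\end{abstract}

\begin{IEEEkeywords}
Modulo sampling, unlimited sampling, high-order differences, bandlimited signals, Bernstein's inequality, sampling jitter.
\end{IEEEkeywords}

\section{Introduction}

An analog-to-digital converter (ADC) loses whatever part of its input lies outside its range. Modulo sampling~\cite{BKR17,BKR21} prevents this loss by recording a real signal $g(t)$ through the map
\begin{equation}\label{eq:mod}
\M(z)=z-2\lambda\left\lfloor\frac{z}{2\lambda}+\frac12\right\rfloor\in[-\lambda,\lambda),
\end{equation}
where $\lambda>0$ is the converter threshold. For bandwidth $\Omega$ (in rad/s), sampling period $T$ and bounded noise $\eta$, recovery guarantees are expressed through the amplitude ratio, the noise level and the oversampling factor,
\begin{equation}\label{eq:params}
\rho=\frac{\nrm{g}}{\lambda},\qquad
\rho_\eta=\frac{\nrm{\eta}}{\lambda},\qquad
\OF=\frac{\pi}{\Omega T}.
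\end{equation}

The main theorem of Yan, Li, Gan, Liu and Li~\cite[Theorem~1]{Yan25} concerns finite-energy bandlimited signals with a known amplitude bound. It states that difference-based recovery of a fixed order $N$ removes all folds, up to a global offset, if $\rho(\Omega T)^N+2^N\rho_\eta<1$. The algorithm only subtracts, rounds and sums. Its analysis, however, passes from differences to divided differences and then to derivatives, and it obtains the decisive constant from Bernstein's inequality.

This paper proves the theorem directly. Its contributions are the following.
\begin{itemize}
\item \textbf{A direct difference bound}: We expand the difference over one sampling period in powers of the difference over one Nyquist period. After normalization the coefficients are nonnegative, so the triangle inequality gives the bound. This replaces both divided differences and Bernstein's inequality.
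\item \textbf{A self-contained recovery proof}: Two estimates and a rounding rule then give the theorem for every $N\ge1$, with the algorithm and block length of~\cite{Yan25}. For $\Omega T\le\pi$, the factor $\Omega T$ improves to $2\sin(\Omega T/2)$ without further work.
\item \textbf{Jitter by the same argument}: Bounded timing errors act as bounded noise. The second-order jitter theorem of~\cite{Yan25}, and its analogue for every $N$, follow in a few lines.
\end{itemize}

Section~\ref{sec:liter} describes earlier proofs and the ideas taken from them. Section~\ref{sec:theo} contains the difference bound and the recovery theorem, Section~\ref{sec:jitter} treats jitter, and Section~\ref{sec:con} concludes. The two theorems are proved in the appendices.

\textbf{Notations:} We write $\nrm{\cdot}$ for the supremum norm of a function on $\mathbb{R}$ or a sequence on $\mathbb{Z}$. The Paley--Wiener space $\PW$ consists of the functions
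\begin{equation}\label{eq:PW}
f(t)=\int_{-\Omega}^{\Omega}F(\omega)e^{\mathrm{i}\omega t}\,d\omega,
\qquad F\in L^2[-\Omega,\Omega].
\end{equation}
Such an $F$ is integrable, so $f$ is bounded. The difference operator $(\Delta x)[k]=x[k+1]-x[k]$ satisfies $\nrm{\Delta^n x}\le2^n\nrm{x}$. The anti-difference $\Sop x$ is the sequence with $(\Sop x)[1]=0$ and $\Delta\Sop x=x$. Thus
\begin{equation}\label{eq:S}
\Sop\Delta x=x-x[1].
\end{equation}

\section{Literature Review}\label{sec:liter}

Unwrapping by first differences goes back to Itoh~\cite{Itoh82}. Bhandari, Krahmer and Raskar~\cite{BKR17,BKR21} introduced the high-order method. They proved $\nrm{\Delta^N\gamma}\le(e\Omega T)^N\nrm{g}$ for the samples $\gamma$ of $g$, using Taylor's theorem, Stirling's formula and Bernstein's inequality. They also observed that a wrong integration constant causes a linear drift, which a sufficiently long block detects. Our treatment of these constants is a shortened form of their argument.

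Yan \textit{et al.}~\cite{Yan25} removed the factor $e$ by the mean value theorem for divided differences~\cite{deBoor05} and adapted the block length to $N$. All references to~\cite{Yan25} below are to the version of September 2025. Liang and Wahls~\cite{LW26} use the sharper factor $2\sin(\Omega T/2)$ and attribute it to the same work, presumably to a revision, which we have not seen. We prove this sharper form and claim no novelty for the constant. The first step of the algorithm is described as rounding to a lattice in~\cite[Proposition~1]{LW26} and by Kvich and Eldar~\cite{KE26}, and we adopt that description.

The underlying inequality for differences of bandlimited functions is classical. It is associated with Bernstein, Nikolskii, Stechkin and Boas; see~\cite[Ch.~11]{Boas54}. Inequalities of this type are usually derived from interpolation series, Fourier series or the zeros of entire functions~\cite{DS37,Boas54}. We instead adapt an idea of Bonsall and Crabb~\cite{BC70}, who used the nonnegative Maclaurin coefficients of $\arcsin u$ to compute the norm of a Hermitian element of a Banach algebra. Replacing their series by Newton's series for $\sin(a\arcsin u)$ gives the difference bound directly.

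Other work addresses recovery at any rate above Nyquist~\cite{RO19} and stability under an energy bound~\cite{RS26}. Those results do not analyze the fixed-order algorithm considered here.

\section{Difference-Based Recovery: One Series and One Rounding Rule}\label{sec:theo}

\subsection{Problem Statement}
Let $g\in\PW$ be real-valued, and let a bound $\beta_g\ge\nrm{g}$ be known. The samples and the measurements are
\begin{equation}\label{eq:model}
\gamma[k]=g(kT),\qquad y_\eta[k]=\M(\gamma[k])+\eta[k],
\end{equation}
where $\eta$ is a bounded real sequence. The aim is to compute $\gamma+\eta$ from $y_\eta$, up to a constant in $2\lambda\mathbb{Z}$. The sampling rate enters through
\begin{equation}\label{eq:q}
q=2\sin\frac{\min\{\Omega T,\pi\}}{2}\;\le\;\Omega T .
\end{equation}

\subsection{Difference Bound from a Power Series}

\begin{lemma}[One-Step Difference Bound]\label{lem:step}
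For all $f\in\PW$ and $T>0$,
\begin{equation}\label{eq:step}
\nrm{f(\cdot+T)-f}\le q\,\nrm{f}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
If $\Omega T\ge\pi$, then $q=2$ and the claim is trivial. Otherwise, rescale time so that $\Omega=\pi/2$, and put $a=T/2\in(0,1)$. Newton's expansion reads
\begin{equation}\label{eq:newton}
\sin a\omega=\sum_{j\ \mathrm{odd}}c_j\sin^j\omega,\qquad|\omega|<\frac{\pi}{2},
\end{equation}
where
\[
c_1=a,\qquad c_{j+2}=\frac{j^2-a^2}{(j+1)(j+2)}\,c_j .
\]
(To check it, compare coefficients in $(1-u^2)\phi''-u\phi'+a^2\phi=0$ for $\phi(u)=\sin(a\arcsin u)$, which is odd and analytic in $|u|<1$.) Since $a<1$, every $c_j$ is nonnegative. Letting $\omega\uparrow\pi/2$ gives $\sum c_j=\sin(a\pi/2)=q/2$, so \eqref{eq:newton} converges uniformly.

The operator
\[
(D_af)(t)=\frac{f(t+a)-f(t-a)}{2\mathrm{i}}
\]
multiplies $F(\omega)$ in \eqref{eq:PW} by $\sin a\omega$. Integrating \eqref{eq:newton} term by term against $F(\omega)e^{\mathrm{i}\omega t}$ therefore gives
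\begin{equation}\label{eq:operator}
D_af=\sum_{j\ \mathrm{odd}}c_j\,D_1^{\,j}f .
\end{equation}
By the triangle inequality, $D_1$ does not increase the supremum norm. Hence $2\nrm{D_af}\le q\nrm{f}$, which is \eqref{eq:step}.
\end{IEEEproof}

The function $f(\cdot+T)-f$ is again in $\PW$, so the lemma can be iterated. For the samples in \eqref{eq:model}, this gives
\begin{equation}\label{eq:iter}
\nrm{\Delta^n\gamma}\le q^n\nrm{g},\qquad n\ge0 .
\end{equation}

\subsection{Fixed-Order Recovery Guarantee}

\begin{algorithm}[t]
\caption{Fixed-Order Difference Recovery~\cite{Yan25}}\label{alg:rec}
\begin{algorithmic}[1]
\Require $y_\eta$, $\lambda$, $N\ge1$ and $\beta_g\ge\nrm{g}$.
\Ensure Unfolded samples $\tilde\gamma$.
\State $J\gets\lceil4(\beta_g/\lambda+2^{N-2})\rceil$
\State $s\gets\M(\Delta^Ny_\eta)-\Delta^Ny_\eta$\label{line:first}
\For{$n=N-2$ down to $0$}
\State $\kappa\gets\left\lfloor\dfrac{(\Sop^2s)[1]-(\Sop^2s)[J+1]}{2J\lambda}+\dfrac12\right\rfloor$
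\State $s\gets\Sop s+2\lambda\kappa$
\EndFor
\State $\tilde\gamma\gets\Sop s+y_\eta$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:rec} is the unfolding procedure of~\cite[Algorithm~1]{Yan25}. Its loop is empty when $N=1$. We read the indices as the proof in~\cite{Yan25} requires: $\Sop$ inverts $\Delta$ without a shift, and $\kappa$ is computed from the current iterate. The original listing also rounds each iterate to $2\lambda\mathbb{Z}$, where it already lies in exact arithmetic. It ends with a sinc interpolation, which plays no part in the theorem.

\begin{theorem}[Noisy Recovery at Fixed Order]\label{thm:main}
Let $g\in\PW$ be real-valued with $\nrm{g}\le\beta_g$, let $y_\eta$ be given by \eqref{eq:model}, and let $N\ge1$. If
\begin{equation}\label{eq:cond}
q^N\nrm{g}+2^N\nrm{\eta}<\lambda,
\end{equation}
then there is an $m\in\mathbb{Z}$ such that Algorithm~\ref{alg:rec} returns
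\begin{equation}\label{eq:out}
\tilde\gamma[k]=\gamma[k]+\eta[k]+2m\lambda\qquad\text{for all }k\in\mathbb{Z}.
\end{equation}
In particular, \eqref{eq:out} holds under the condition of~\cite{Yan25},
\begin{equation}\label{eq:condYan}
(\Omega T)^N\nrm{g}+2^N\nrm{\eta}<\lambda,
\end{equation}
which is equivalent to
\begin{equation}\label{eq:OF}
2^N\rho_\eta<1\quad\text{and}\quad
\OF>\pi\left(\frac{\rho}{1-2^N\rho_\eta}\right)^{1/N}.
\end{equation}
\end{theorem}

Appendix~\ref{app:main} gives the proof. Without noise, the threshold in \eqref{eq:OF} is $\pi\rho^{1/N}$, which tends to $\pi$ as $N\to\infty$ for each $\rho>0$. Moreover, $\OF>3$ gives $q<1$, so the noiseless form of \eqref{eq:cond} then holds for all large $N$.

\begin{Rem}
Every proof of the theorem must establish or import an inequality of Bernstein's strength. Indeed, for $N=1$ and $\eta=0$ the output satisfies $\Delta\tilde\gamma=\M(\Delta y_\eta)$, so recovery forces $\nrm{\Delta\gamma}\le\lambda$. Letting $\lambda\downarrow\Omega T\nrm{g}$ in \eqref{eq:condYan} and translating $g$ gives $|g(t+T)-g(t)|\le\Omega T\nrm{g}$. As $T\to0$, this becomes Bernstein's inequality $\nrm{g'}\le\Omega\nrm{g}$. In the present proof, all of that work is done by \eqref{eq:operator}.
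\end{Rem}

\textbf{Comparisons with~\cite{Yan25}:} Table~\ref{tab:comp} lists the ingredients of the two proofs. The main saving is in the first row, where one series replaces two cited theorems and the material linking them. The remaining steps follow the order imposed by the algorithm, but both rounding decisions are now instances of a single rule. The estimate of the integration constants in~\cite{Yan25} also uses $\Omega T\le1$ implicitly, whereas the estimate \eqref{eq:B} below holds for every $T$ allowed by \eqref{eq:cond}.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{Ingredients of the Two Proofs}
\label{tab:comp}
\begin{tabular}{>{\raggedright\arraybackslash}p{1.45cm}|>{\raggedright\arraybackslash}p{3.7cm}|>{\raggedright\arraybackslash}p{2.2cm}}
\toprule
Step & Proof in~\cite{Yan25} & This paper\\
\hline
Difference bound & Divided differences, their mean value theorem (cited), its uniform-grid form, and Bernstein's inequality (cited) & Series \eqref{eq:newton}\\
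\hline
First unwrapping & Commutation identities for $\M$ and $\Delta^N$, following~\cite{BKR21} & Rule \eqref{eq:round}\\
\hline
Integration constants & Interval inclusions adapted from~\cite{BKR21} & Rule \eqref{eq:round} and a telescoping sum\\
\hline
Jitter & Separate derivative estimates, for $N=2$ & Lemma~\ref{lem:step} again, for every $N$\\
\bottomrule
\end{tabular}
\end{table}

\section{Recovery under Sampling Jitter}\label{sec:jitter}

Lemma~\ref{lem:step} holds for every step size, so it also bounds the error made by sampling at a slightly wrong time. This error can be counted as noise.

\begin{theorem}[Noisy Recovery with Jitter]\label{thm:jitter}
Let $g\in\PW$ be real-valued with $\nrm{g}\le\beta_g$, and let $\gamma[k]=g(kT+\mu_k)$, where $|\mu_k|\le\nu T$ for all $k$. Suppose that either $y_\eta=\M(\gamma)+\eta$ or $y_\eta=\M(\gamma+\eta)$. If $N\ge1$ and
\begin{equation}\label{eq:condJ}
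\rho\,\bigl(q^N+2^N\nu\,\Omega T\bigr)+2^N\rho_\eta<1,
\end{equation}
then the output of Algorithm~\ref{alg:rec} satisfies \eqref{eq:out} for some $m\in\mathbb{Z}$.
\end{theorem}

Appendix~\ref{app:jitter} gives the proof. For $N=2$, the bound $q\le\Omega T$ shows that $\rho((\Omega T)^2+4\nu\Omega T)+4\rho_\eta<1$ is sufficient, which is the guarantee of~\cite[Theorem~2]{Yan25}.

\section{Conclusion and Future Work}\label{sec:con}

\subsubsection*{Summary}
The fixed-order recovery theorem follows from the signs of the coefficients in Newton's expansion of $\sin a\omega$, together with rounding to the nearest multiple of $2\lambda$. The same two facts give the sharper condition \eqref{eq:cond} and the jitter condition \eqref{eq:condJ}.

\subsubsection*{Limitations and Future Work}
The algorithm is unchanged. It still needs an amplitude bound, and the guarantees still require $\nrm{\eta}<2^{-N}\lambda$. Both theorems concern the unfolded samples and say nothing about the subsequent interpolation. The proof of Lemma~\ref{lem:step} applies to any filter whose in-band response is a power series in $\sin\omega$ with summable coefficients. It may therefore help in analyzing integer filters other than $\Delta^N$.

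\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{IEEEproof}
Put $x=\gamma+\eta$ and $\varepsilon=\gamma-\M(\gamma)$, so that
\begin{equation}\label{eq:split}
y_\eta=x-\varepsilon,\qquad\varepsilon[k]\in2\lambda\mathbb{Z}.
\end{equation}

\emph{Estimates.} By \eqref{eq:iter} and \eqref{eq:cond},
\begin{equation}\label{eq:A}
\nrm{\Delta^Nx}<\lambda .
\end{equation}
For $0\le n\le N-2$ we have $q^n\le1+q^N$, so the same two inequalities give $\nrm{\Delta^n\gamma}<\beta_g+\lambda$. Since $|\M|\le\lambda$,
\begin{equation}\label{eq:B}
\nrm{\Delta^n\varepsilon}<\beta_g+\lambda+2^n\lambda\le\beta_g+2^{N-1}\lambda\le\frac{J\lambda}{2}.
\end{equation}

\emph{Rounding.} Let $\Q(z)=z-\M(z)$. By \eqref{eq:mod},
\begin{equation}\label{eq:round}
\Q(p+r)=p\qquad\text{if }p\in2\lambda\mathbb{Z}\text{ and }|r|<\lambda .
\end{equation}
By \eqref{eq:split} and \eqref{eq:A}, line~\ref{line:first} therefore computes
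\[
s=-\Q(-\Delta^N\varepsilon+\Delta^Nx)=\Delta^N\varepsilon .
\]
Suppose that pass $n$ of the loop starts with $s=\Delta^{n+2}\varepsilon$. Put $u=\Delta^n\varepsilon$ and $p=(\Delta u)[1]\in2\lambda\mathbb{Z}$. Then $\Sop s=\Delta u-p$ by \eqref{eq:S}, and so
\begin{align*}
2\lambda\kappa&=\Q\Bigl(-\frac1J\sum_{k=1}^{J}(\Sop s)[k]\Bigr)\\
&=\Q\Bigl(p-\frac{u[J+1]-u[1]}{J}\Bigr)=p
\end{align*}
by \eqref{eq:B} and \eqref{eq:round}. The pass thus ends with $s=\Delta u=\Delta^{n+1}\varepsilon$. After the loop $s=\Delta\varepsilon$, and
\[
\tilde\gamma=\varepsilon-\varepsilon[1]+y_\eta=x-\varepsilon[1].
\]
This is \eqref{eq:out} with $2m\lambda=-\varepsilon[1]$.

Finally, \eqref{eq:condYan} implies \eqref{eq:cond} because $q\le\Omega T$. Dividing \eqref{eq:condYan} by $\lambda$ gives $\rho(\pi/\OF)^N<1-2^N\rho_\eta$, which is equivalent to \eqref{eq:OF}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:jitter}}\label{app:jitter}

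\begin{IEEEproof}
Put $x=\gamma+\eta$ and $d=\nu\Omega T\nrm{g}+\nrm{\eta}$. By Lemma~\ref{lem:step} with step $|\mu_k|$ (trivially if $\mu_k=0$), both $\gamma[k]$ and $x[k]$ lie within $d$ of $g(kT)$. Applying \eqref{eq:iter} to the uniform samples, we obtain
\[
\nrm{\Delta^nz}\le q^n\nrm{g}+2^nd,\qquad z\in\{\gamma,x\}.
\]
For $n=N$ the right side is less than $\lambda$ by \eqref{eq:condJ}, which gives \eqref{eq:A}. For $0\le n\le N-2$ it is less than $\beta_g+\lambda$, because $q^n\le1+q^N$.

Let $z\in\{\gamma,x\}$ be the sequence that the converter folds, and put $\varepsilon=z-\M(z)$. Then \eqref{eq:split} and \eqref{eq:B} hold in either measurement model. The rounding part of Appendix~\ref{app:main} uses no properties of $x$ and $\varepsilon$ other than \eqref{eq:split}--\eqref{eq:B}, so again $\tilde\gamma=x-\varepsilon[1]$.
\end{IEEEproof}

\end{document}
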